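\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\phii}{\varphi}

\title{Why Success Is Meager: A Short Proof of Lin's Impossibility Theorem for Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Lin (2026) proved that, when two hypotheses are both dense in their union, a finite-precision test that is consistent on a dense part of each is consistent only on a meager set. I prove this theorem, at full strength, directly from the definitions. The measures at which the test is consistent are covered by countably many explicit closed sets, each of which misses a dense set. No alternating sequence of verdicts is constructed, and no theorem about weak convergence is invoked. The only tools from measure theory are Fubini's theorem and monotone convergence.
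\end{abstract}

\section{Introduction}

Why should a test that succeeds on a dense set have to fail almost everywhere? Lin (2026, Theorem 1) shows that this happens whenever two hypotheses are both dense in their union: a finite-precision test that converges to the truth on a dense part of each must fail to do so on a comeager set. His explanation is that the test can be made to vacillate. A recursion inside an arbitrary open set produces nested open sets and increasing sample sizes at which the two hypotheses are favored in turn. Each round relies on three theorems about the weak topology: that it is metrizable, that weak convergence passes to product measures, and the Portmanteau theorem.

There is a shorter explanation, which looks at one verdict at a time. Wherever a test is consistent, it eventually stops favoring the false hypothesis. But the measures at which it has stopped favoring a given hypothesis by a given sample size form a closed set. And that set misses the dense set on which the test converges to that very hypothesis. So success is confined to countably many nowhere dense sets.

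This kind of category argument is classical, and I claim no credit for it. Koplowitz, Steif \& Nerman (1995, Theorem 2) showed that a test that almost surely settles on the right answer for every coin of rational bias does so for only a meager set of irrational biases. Leshem (2027, Appendix B) proves a version of their result with closed sets that miss the rationals. Similar arguments are given by Sutherland (2026, Section 9.3) for conditional independence testing with bounded densities, and by Carvalho \& Varandas (2021, Theorem 3.1 and Remark 5.1) for divergent sequences in dynamics. All of these concern continuous functions, whereas acceptance probabilities in Lin's setting can be discontinuous. Closest to that setting is the characterization of pointwise consistent finite-precision testing by Boeken, Skapinakis, Genin \& Mooij (2026, Theorem 3), which builds on Dembo \& Peres (1994) and Genin \& Kelly (2017).

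What I offer is two simplifications of the proof of Lin's theorem (Section 3). The covering just described replaces the recursion. And one explicit formula replaces the three theorems about the weak topology: it exhibits an acceptance probability as a supremum of polynomials in the integrals that define that topology. I then recover vacillation as a by-product (Section 4) and compare the proof with the others that can be assembled from the literature (Section 5).

\section{Definitions}

The setting is Lin's. Data points lie in a Polish space $\X$ with metric $d$. The Borel probability measures on $\X$ carry the {\em weak topology}, the coarsest one in which $\PP \mapsto \int f \, d\PP$ is continuous for every bounded continuous $f : \X \to \mathbb{R}$. A {\em hypothesis testing problem} is a pair of disjoint sets $H_0, H_1$ of such measures. Write $W = H_0 \cup H_1$, and give $W$ the subspace topology.

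A subset of $W$ is {\em nowhere dense} iff its closure has empty interior, {\em meager} iff it is covered by countably many nowhere dense sets, and {\em comeager} iff it has a meager complement. In particular, a closed set that misses a dense set is nowhere dense.

A {\em test} $\phii$ consists of measurable maps $\phii_n : \X^n \to \{0, 1, \texttt{?}\}$, one for each $n \ge 1$. A sample of size $n$ is distributed according to the product measure $\PP^n$. Call $\phii$
\begin{itemize}
\item {\em finite-precision} iff the regions $\{\phii_n = 0\}$ and $\{\phii_n = 1\}$ are open in $\X^n$ for all $n$;
\item {\em consistent at} $\PP \in H_i$ iff $\PP^n\{\phii_n = i\} \to 1$;
\item {\em densely consistent in each hypothesis} iff each $H_i$ has a dense subset at every point of which $\phii$ is consistent;
\item {\em nonmeagerly consistent} iff the measures at which $\phii$ is consistent do not form a meager subset of $W$.
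\end{itemize}

\section{The Impossibility Result}

\begin{theorem}[Lin 2026]
Suppose that $H_0$ and $H_1$ are both dense in $W$. Then no finite-precision test is both
\begin{itemize}
\item[1.] densely consistent in each hypothesis, and
\item[2.] nonmeagerly consistent.
\end{itemize}
\end{theorem}

\begin{remark*}
As in Lin's statement, the hypotheses are otherwise arbitrary, and $W$ need not be a Baire space. The proof below does not use the completeness of $\X$ either, so it applies to every separable metric space of data points.
\end{remark*}

\begin{example*}
Among all distributions of three real-valued variables $X, Y, Z$, those that make $X$ and $Y$ conditionally independent given $Z$ are dense, and so are those that do not (Boeken, Skapinakis, Genin \& Mooij 2026, Section 4). This is Lin's leading application.
\end{example*}

The proof needs one lemma. Its statement is standard, and so is the idea of approximating by sums of products of functions of one variable (compare Sutherland 2026, Lemma 4.2). For an open set, the approximation can simply be written down.

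\begin{lemma}[The Closedness Lemma]
If $A \subseteq \X^n$ is open and $t$ is real, then $\{\PP : \PP^n(A) \le t\}$ is closed.
\end{lemma}

\begin{proof}
Call $h$ a {\em product function} iff $h(x) = f_1(x_1) \cdots f_n(x_n)$ with each $f_j : \X \to [0,1]$ continuous. By Fubini's theorem $\int h \, d\PP^n = \prod_j \int f_j \, d\PP$, which is continuous in $\PP$ by the definition of the weak topology.

By separability, $A$ is a countable union of boxes $\{x : \max_j d(x_j, a_j) < \varepsilon\}$ with $0 < \varepsilon \le 1$. Such a box is the set where the product function $\prod_j \max\{0, \varepsilon - d(x_j, a_j)\}$ is positive. So $A = \bigcup_{k \ge 1} \{h_k > 0\}$ for some product functions $h_k$ (all zero if $A$ is empty). Hence the nonnegative functions
\[
	g_r = 1 - \prod_{k=1}^{r} (1 - h_k)^r
\]
vanish off $A$ and increase to $1$ on $A$ as $r \to \infty$. Multiplied out, $g_r$ is a finite linear combination of product functions, so $\int g_r \, d\PP^n$ is continuous in $\PP$. By monotone convergence, $\{\PP : \PP^n(A) \le t\}$ is the intersection of the closed sets $\{\PP : \int g_r \, d\PP^n \le t\}$.
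\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $\phii$ be a finite-precision test that satisfies condition 1, and let $C_i$ be the set of measures in $H_i$ at which it is consistent. Then $C_i$ is dense in $H_i$, and hence in $W$. For $i \in \{0,1\}$ and $m \ge 1$, put
\[
	F_{i,m} = \bigcap_{n \ge m} \bigl\{ \PP \in W : \PP^n\{\phii_n = i\} \le \tfrac12 \bigr\}.
\]
This set is closed in $W$ by Lemma 1. On $C_i$ we have $\PP^n\{\phii_n = i\} \to 1$, so $F_{i,m}$ misses the dense set $C_i$ and is nowhere dense. On $C_{1-i}$ we have $\PP^n\{\phii_n = i\} \to 0$, so $C_{1-i} \subseteq \bigcup_m F_{i,m}$. Therefore $C_0 \cup C_1$ is meager, and condition 2 fails.
\end{proof}

\section{More on ``Vacillation''}

The proof is complete, but one might worry that something has been lost. Lin's argument also shows {\em how} the test fails: on a comeager set, each of the two verdicts has probability above $0.9$ infinitely often. Letting the threshold $\frac12$ tend to $1$ recovers this, in a sharper form.

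\begin{proposition}
Fix $i \in \{0,1\}$, and let $\phii$ be a test for which every region $\{\phii_n = i\}$ is open. If the set
\[
	L_i = \Bigl\{ \PP \in W : \limsup_{n \to \infty} \PP^n\{\phii_n = i\} = 1 \Bigr\}
\]
is dense in $W$, then it is comeager in $W$.
\end{proposition}

\begin{proof}
The complement of $L_i$ is the union, over $m \ge 1$, of the sets
\[
	\bigcap_{n \ge m} \bigl\{ \PP \in W : \PP^n\{\phii_n = i\} \le 1 - \tfrac1m \bigr\}.
\]
Each is closed by Lemma 1 and misses the dense set $L_i$, so each is nowhere dense.
\end{proof}

In the proof of Theorem 1, each $L_i$ contains the dense set $C_i$. So $L_0 \cap L_1$ is comeager, and on it the probability of the correct verdict has upper limit $1$ and lower limit $0$.

Although the two verdicts are handled separately, Theorem 1 does need open regions for both. To see this, borrow a problem from Dembo \& Peres (1994): let $\X = [0,1]$, let $H_0$ consist of the point masses at the rationals $q_1, q_2, \ldots$, and let $H_1$ consist of the other point masses. Then $W$ is homeomorphic to $[0,1]$, so it is nonmeager in itself, and both hypotheses are dense in it. Let $\phii_n$ output $0$ if $x_1 \in \{q_1, \ldots, q_n\}$ and $1$ otherwise. Every region $\{\phii_n = 1\}$ is open, yet this test is consistent throughout $W$.

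\section{Other Routes to the Result}

Lin's is the only earlier proof of Theorem 1 that I know. But two shorter ones can be assembled from the work cited in Section 1, and they are the fairer points of comparison.

The first applies Theorem 3 of Boeken, Skapinakis, Genin \& Mooij (2026), which says that a problem admits an everywhere consistent finite-precision test iff both hypotheses are countable unions of closed sets in their union. In the notation of Section 3, $\phii$ is such a test for the problem $C_0$ versus $C_1$. So each $C_i$ is a countable union of sets closed in $C_0 \cup C_1$. These miss the dense set $C_{1-i}$, so they are nowhere dense in $C_0 \cup C_1$, and hence in $W$. This deduction is brief only because the cited characterization does the work. Writing down the sets $F_{i,m}$ takes no longer, and it avoids both the characterization and the change of ambient space.

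The second adapts the category arguments for continuous functions, and supplies the missing semicontinuity as Lin does. This removes the recursion, and its category step is essentially the one in Section 3. But it still rests on metrizability, the weak convergence of products, and the Portmanteau theorem, each of which needs a proof of its own. The two paragraphs that prove Lemma 1 take the place of all three.

\section*{References}

\begin{description}
\item Boeken, P., Skapinakis, E., Genin, K., \& Mooij, J. M. (2026) Topological Criteria for Hypothesis Testing with Finite-Precision Measurements. arXiv preprint arXiv:2601.13946.

\item Carvalho, M., \& Varandas, P. (2021) Genericity of Historic Behavior for Maps and Flows. arXiv preprint arXiv:2107.01200.

\item Dembo, A., \& Peres, Y. (1994) A Topological Criterion for Hypothesis Testing. {\em The Annals of Statistics} 22(1): 106--117.

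\item Genin, K., \& Kelly, K. T. (2017) The Topology of Statistical Verifiability. In {\em Proceedings of TARK 2017}, Electronic Proceedings in Theoretical Computer Science 251: 236--250.

\item Koplowitz, J., Steif, J. E., \& Nerman, O. (1995) On Cover's Consistent Estimator. {\em Scandinavian Journal of Statistics} 22: 395--397.

\item Leshem, A. (2027) Exact Exceptional Sets in Cover's Rationality Problem. arXiv preprint arXiv:2612.45222.

\item Lin, H. (2026) Meager Success: A Theory of the Unlearnable for Hypothesis Testing. arXiv preprint, July 2026.

\item Sutherland, D. J. (2026) Conditional Independence Is Not (Quite) Pointwise Testable. arXiv preprint arXiv:2609.24221.
\end{description}

\end{document}
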